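\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bX}{{\boldsymbol X}}
\newcommand{\bY}{{\boldsymbol Y}}
\newcommand{\bZ}{{\boldsymbol Z}}
\newcommand{\Pb}{{\mathbf P}}
\newcommand{\Ex}{{\mathbf E}}
\newcommand{\Hh}{{\mathbf H}}
\newcommand{\TE}{\mathcal T}
\newcommand{\TEE}{\widehat{\mathcal T}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Transfer Entropy as a Gap between Two Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Barnett and Bossomaier states that, in a parametric predictive model, the normalised log-likelihood ratio converges to the transfer entropy and is asymptotically $\chi^2$, with a non-centrality set by the transfer entropy. We give a short, self-contained proof. The estimator and its target are the values of one functional, the gap between two maxima, at the sample and at the expected log-likelihood. Consistency follows from the continuity of this functional, and both $\chi^2$ laws follow from one quadratic estimate for it, used twice. We spell out the regularity conditions left tacit in the original, and show by example that its literal statement needs two corrections: the null model must contain the reduced predictive density, and at a fixed alternative the non-central approximation need not be uniform.
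\end{abstract}

Schreiber's transfer entropy (TE) \cite{Schreiber} quantifies how much the past of one process helps to predict another. For Gaussian processes it is half the Granger causality \cite{BBS}, and Barnett and Bossomaier \cite{BB} extended this link to general parametric models. Their argument embeds the model in an auxiliary joint model, argues that the maximum likelihood (ML) estimator is consistent, and refers for the distribution theory to Wald \cite{Wald}, who treats independent observations. Kontoyiannis and Skoularidou \cite{KS} later gave a detailed treatment of the closely related directed information, for finite Markov chains with positive transitions (see also \cite{MBS}). Their $\chi^2$ limit rests on Billingsley's likelihood theory \cite{Billingsley}. Written out in full, the standard route \cite{Billingsley,vdV} analyses two ML estimators and reaches local alternatives by a change of measure. A further expansion is then needed to recognise the non-centrality as TE.

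The proof in this Letter has none of these steps. Beyond textbook calculus and probability, it uses only Birkhoff's ergodic theorem and the martingale central limit theorem. Its ingredients have a long history. Viewing a likelihood ratio as a squared distance is due to Chernoff \cite{Chernoff} and, for local alternatives, Feder \cite{Feder}. Bracketing a log-likelihood between two quadratics is the device of Spokoiny \cite{Spokoiny}, and martingale scores are standard for partial likelihoods \cite{Billingsley,Wong}. The saving comes from applying the same estimate to the sample and to the expected log-likelihood, and from handling null and alternative laws together. As printed, the theorem of \cite{BB} carries no regularity conditions and is not literally true. We prove all three of its assertions (consistency, the central law and the non-central law) under explicit conditions, and afterwards show that our two corrections cannot be avoided.

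We work in the setting of \cite{BB}. The processes $\bX,\bY$ are jointly stationary with law $\Pb$, and $\bX^k_t=(X_{t-k},\dots,X_{t-1})$ is the $k$-lag history. The process $U_t=(X_t,\bX^k_t,\bY^k_t)$ is assumed ergodic. The TE from $\bY$ to $\bX$ is
\begin{equation}
	\TE=\Hh(X_t\mid\bX^k_t)-\Hh(X_t\mid\bX^k_t,\bY^k_t),
\end{equation}
both entropies being finite. A model is a family of conditional densities $f(x_t\mid\bx^k_t,\by^k_t;\theta)$, with $\theta$ in a subset $\Theta$ of Euclidean space. For exactly one parameter $\theta^*$, this is almost surely the density of $X_t$ given the \emph{whole} joint past. Nothing further is assumed about how $\bY$ evolves. The null set $\Theta_0$ consists of those $\theta$ for which $f$ is free of $\by^k_t$, and it has $d\ge1$ fewer parameters than $\Theta$.

Write $L(u;\theta)=\log f(x_t\mid\bx^k_t,\by^k_t;\theta)$ for $u=(x_t,\bx^k_t,\by^k_t)$. For a sample of length $n$, put $N=n-k$ and
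\begin{equation}
	\hat\ell(\theta)=\frac1N\sum_{t=k+1}^nL(U_t;\theta),\qquad
	\ell(\theta)=\Ex L(U_t;\theta).
\end{equation}
Define the \emph{gap} of a function $F$ on $\Theta$ by
\begin{equation}
	G(F)=\sup_\Theta F-\sup_{\Theta_0}F .
\end{equation}
Factors free of $\theta$ cancel from the likelihood ratio $\Lambda$, so the estimator $-N^{-1}\log\Lambda$ of \cite{BB} is
\[
	\TEE=G(\hat\ell).
\]

Our conditions are as follows. The first is the correction to the hypotheses, and the other two are the usual regularity conditions of likelihood theory.\footnote{Densities refer to a fixed measure $dx$, and $\nabla$ acts on $\theta$. The variable $u$ may be confined to any fixed set that has probability one under all the laws considered.}
\begin{itemize}
\item[(R)] \emph{Reduced model.} For some $\theta^\circ\in\Theta_0$, the density $f(\cdot\,;\theta^\circ)$ is almost surely the density $p(x_t\mid\bx^k_t)$ of $X_t$ given its own $k$-lag history. (This is automatic if $\theta^*\in\Theta_0$.)
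\item[(C)] \emph{Continuity.} On some compact $K\subseteq\Theta$ containing $\theta^*$ and $\theta^\circ$, the function $L(u;\cdot)$ is continuous and $|L(u;\cdot)|\le M(u)$, where $\Ex M(U_t)<\infty$. Almost surely, for large $n$, restriction to $K$ changes neither supremum in $G(\hat\ell)$. (The last clause is void if $K=\Theta$.)
\item[(S)] \emph{Smoothness}, needed only for the $\chi^2$ laws and only when $\TE=0$. In suitable local coordinates, $K$ contains a closed ball $B$ about $\theta^*$ within which $\Theta_0$ is an affine subspace of codimension $d$. On $B$, the function $L(u;\cdot)$ is $C^2$ with $|\nabla L|^2+\|\nabla^2L\|\le M(u)$, and $\int\nabla f\,dx=0$, $\int\nabla^2f\,dx=0$ over the support of $f$. The Fisher information $J=\Ex(\nabla L\,\nabla L^{\mathsf T})$ at $\theta^*$ is nonsingular.
\end{itemize}

A non-central limit requires an alternative that moves with $n$. We therefore allow the sample of length $n$ to come from a stationary law $\Pb_n$ which obeys the model and (R), with corresponding quantities $\theta_n,\theta_n^\circ,\ell_n,\TE_n$. We write $\Pb_n\to\Pb$ if $\theta_n\to\theta^*$, the finite-dimensional laws of $(U_t)$ converge in total variation, and (C) holds along the sequence. The last requirement means that $\theta_n,\theta_n^\circ\in K$, that $M(U_t)$ is uniformly integrable under the $\Pb_n$, and that with probability tending to one restriction to $K$ changes neither supremum. A fixed process is the special case $\Pb_n=\Pb$. In view of (C), we replace $\Theta$ by $K$ and $\Theta_0$ by $\Theta_0\cap K$ throughout the proof, so that $\Theta$ is compact.

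The first observation is that TE is itself a gap. By Gibbs' inequality, $\ell$ has the maximum value $-\Hh(X_t\mid\bX^k_t,\bY^k_t)$, attained only at $\theta^*$. For $\theta\in\Theta_0$ we have $\ell(\theta)=-\Hh(X_t\mid\bX^k_t)-D(\theta)$, where $D(\theta)\ge0$ is the mean Kullback--Leibler divergence of $f(\cdot\,;\theta)$ from $p(x_t\mid\bx^k_t)$. Hence
\begin{equation}\label{eq:defect}
	G(\ell)=\TE+\inf_{\Theta_0}D .
\end{equation}
Under (R) the infimum is zero. The same reasoning applies to $\Pb_n$, so
\begin{equation}\label{eq:gap}
	\TE=G(\ell),\qquad \TE_n=G(\ell_n).
\end{equation}

Next we need a law of large numbers. Let $g$ be a measurable function of $u$, with values in a separable Banach space and with $\|g\|\le M$. Let $m=\Ex g(U_t)$, and let $\bar g_N$ be the average of $N$ consecutive values $g(U_t)$. If $g$ takes finitely many values, Birkhoff's theorem gives $\bar g_N\to m$ almost surely and in mean. In general, choose a finitely valued $g'$ with $\Ex\|g-g'\|<\eps$. Replacing $g$ by $g'$ alters $\|\bar g_N-m\|$ by at most $\eps$ plus the time average of $\|g-g'\|$. That average has its mean, and by Birkhoff its limit, below $\eps$. So both modes of convergence hold for $g$, a fact that goes back to Mourier \cite{Mourier}.

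To pass to $\Pb_n$ we use the familiar subadditivity argument. Cut the sample into blocks of length $b$. Stationarity and the triangle inequality give
\begin{equation}
	\Ex_n\|\bar g_N-m\|\le\Ex_n\|\bar g_b-m\|+\frac bN\,\Ex_n\|g-m\|.
\end{equation}
As $n\to\infty$, the right side tends to $\Ex\|\bar g_b-m\|$, by convergence in total variation and uniform integrability. Letting $b\to\infty$, we obtain

\begin{proposition}\label{prop:lln}
Under $\Pb$, $\bar g_N\to m$ almost surely. If $\Pb_n\to\Pb$, then $\Ex_n\|\bar g_N-m\|\to0$, and in particular $\Ex_ng\to m$. \qed
\end{proposition}

\noindent We shall take $g(u)$ to be a continuous function of $\theta$ on $\Theta$ or on $B$, with the supremum norm. The convergence is then uniform in $\theta$.

Now suppose that $\TE=0$ and that (S) holds. Then $\ell(\theta^\circ)=\ell(\theta^*)$, so $\theta^*=\theta^\circ\in\Theta_0$. Since $\nabla^2L=\nabla^2f/f-\nabla L\,\nabla L^{\mathsf T}$, condition (S) gives $\nabla^2\ell(\theta^*)=-J$. After an affine change of coordinates (shrinking $B$ and rescaling $M$ as necessary) we may assume that
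\begin{equation}\label{eq:normal}
	\theta^*=0,\qquad J=I,\qquad \Theta_0\cap B=V\cap B,
\end{equation}
where $V$ is a linear subspace. Let $Q$ be the orthogonal projection onto the $d$-dimensional space $V^\perp$.

We now estimate the gap of any function close to $\ell$; no probability is involved. Fix $\eps\in(0,1)$ and a ball $B'\subseteq B$ about $0$ on which $\|\nabla^2\ell+I\|\le\eps/4$. Consider a function $F$ on $\Theta$ which is $C^2$ on $B$, and a point $a$ with gradient $s=\nabla F(a)$, such that
\begin{equation}\label{eq:close}
	\sup_\Theta|F-\ell|<\delta,\qquad \sup_B\|\nabla^2F-\nabla^2\ell\|<\delta,\qquad |a|<\delta,\qquad |s|<\delta .
\end{equation}
By compactness, $\ell$ is bounded away from its maximum outside $B'$. For small $\delta$ we therefore have $F<F(0)$ outside $B'$, and since $0\in\Theta_0$, both suprema in $G(F)$ may be taken within $B'$. For small $\delta$ we also have $\|\nabla^2F+I\|\le\eps/2$ on $B'$, and both $a$ and $z=a+s$ lie in $B'$. Expanding $F$ about $a$ and completing the square gives, for $\theta\in B'$,
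\[
	2F(\theta)-2F(a)=|s|^2-|\theta-z|^2+r,\qquad
	|r|\le\tfrac\eps2|\theta-a|^2\le\eps\bigl(|s|^2+|\theta-z|^2\bigr).
\]
Thus $2F(\theta)-2F(a)$ lies between the two expressions
\[
	(1\mp\eps)|s|^2-(1\pm\eps)|\theta-z|^2 ,
\]
each of which decreases with $|\theta-z|$. The least value of $|\theta-z|$ is $0$ on $B'$ and $|Qz|$ on $B'\cap V$. Taking the two suprema and subtracting, we obtain

\begin{proposition}\label{prop:quad}
For each $\eps\in(0,1)$ there is a $\delta>0$ such that \eqref{eq:close} implies
\begin{equation}
	\bigl|\,2G(F)-|Q(a+s)|^2\,\bigr|\le\eps\bigl(2|s|^2+|Q(a+s)|^2\bigr).
\end{equation}
\qed
\end{proposition}

We can now state and prove the theorem.

\begin{theorem}\label{thm}
Assume {\rm(R)} and {\rm(C)}.
\begin{itemize}
\item[(a)] $\TEE\to\TE$ almost surely as $n\to\infty$.
\item[(b)] Let $\Pb_n\to\Pb$ and $\lambda_n=2(n-k)\TE_n$, and if $\TE=0$ assume {\rm(S)}. Then for every $c$,
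\begin{equation}\label{eq:main}
	\Pb_n\bigl(2(n-k)\TEE\le c\bigr)-\Pr\bigl(\chi^2(d;\lambda_n)\le c\bigr)\to0 .
\end{equation}
If $\lambda_n$ is bounded, the convergence is uniform in $c$. If $\lambda_n\to\infty$, then also $\TEE/\TE_n\to1$ in probability. In particular, for a fixed process with $\TE=0$, the law of $2(n-k)\TEE$ converges to $\chi^2(d)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:gap} and Proposition~\ref{prop:lln} with $g=L$,
\[
	|\TEE-\TE|=|G(\hat\ell)-G(\ell)|\le2\sup_\Theta|\hat\ell-\ell|\to0\quad\text{almost surely.}
\]

(b) In the same way, $\TE_n\to\TE$, and $\TEE\to\TE$ in $\Pb_n$-probability. If $\TE>0$, it follows that $\lambda_n\to\infty$ and $\TEE/\TE_n\to1$, and both terms in \eqref{eq:main} tend to zero. So let $\TE=0$, use the coordinates \eqref{eq:normal}, and take $n$ so large that $\theta_n\in B$.

We first show that the score $Z_n=\sqrt N\,\nabla\hat\ell(\theta_n)$ converges in law to $Z\sim\mathcal N(0,I)$. McLeish's theorem \cite[Theorem~2.3]{McLeish} gives the following: if the rows of an array $\xi_{n,t}$ are martingale differences, with $\Ex_n\max_t\xi_{n,t}^2\to0$ and $\sum_t\xi_{n,t}^2\to1$ in probability, then $\sum_t\xi_{n,t}$ converges in law to $\mathcal N(0,1)$. For a unit vector $v$, take $\xi_{n,t}=N^{-1/2}\,v\cdot\nabla L(U_t;\theta_n)$. Given the joint past, $\nabla L(U_t;\theta_n)$ has mean $\int\nabla f\,dx=0$, so these are martingale differences. Proposition~\ref{prop:lln} with $g=\nabla L\,\nabla L^{\mathsf T}$, together with $\theta_n\to0$, gives $\sum_t\xi_{n,t}^2\to v^{\mathsf T}Jv=1$. For every $\eps>0$, uniform integrability gives
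\[
	\Ex_n\max_t\xi_{n,t}^2\le\eps+\Ex_n\bigl(M\,\mathbf 1\{M>\eps N\}\bigr)\to\eps .
\]
The claim follows by the Cram\'er--Wold device.

Now put $\mu_n=\sqrt N\,Q\theta_n$ and apply Proposition~\ref{prop:quad} twice, with $a=\theta_n$. The first time take $F=\ell_n$, for which $s=0$. The second time take $F=\hat\ell$, for which $s=Z_n/\sqrt N$. By Proposition~\ref{prop:lln} with $g=L$ and $g=\nabla^2L$, for any $\delta>0$ condition \eqref{eq:close} holds for large $n$ in the first case, and with probability tending to one in the second. Multiplying by $N$ and using \eqref{eq:gap}, we get
\begin{equation}\label{eq:twice}
\begin{split}
	\lambda_n&=(1+o(1))\,|\mu_n|^2,\\
	2N\TEE&=(1+o_P(1))\,|\mu_n+QZ_n|^2+o_P(1).
\end{split}
\end{equation}
Every subsequence has a further subsequence along which either $\mu_n\to\mu\in V^\perp$ or $|\mu_n|\to\infty$, so it suffices to treat these two cases. In the first, $\lambda_n\to|\mu|^2$ and $2N\TEE$ converges in law to $|\mu+QZ|^2\sim\chi^2(d;|\mu|^2)$. This law is continuous, so \eqref{eq:main} holds uniformly in $c$. In the second, $\lambda_n\to\infty$ and $2N\TEE/\lambda_n\to1$ in probability, and both terms in \eqref{eq:main} tend to zero.
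\end{proof}

For non-compact $\Theta$, the last clause of (C) only prevents the maximisers from escaping. Some such clause is needed, since a likelihood can be unbounded, as it is for normal mixtures. The clause holds if the two ML estimates converge to $\theta^*$ and $\theta^\circ$ and $K$ is a neighbourhood of these points. It also holds if $\Ex\sup_{\theta\notin K}L(U_t;\theta)<\ell(\theta^\circ)$, for then Birkhoff's theorem gives $\sup_{\theta\notin K}\hat\ell(\theta)<\hat\ell(\theta^\circ)$ for large $n$.

Consider the linear autoregressive model with Gaussian residuals, and suppose that $U_t$ is centred Gaussian with nonsingular covariance. Conditional laws are then linear regressions, so (R) holds. The two maximisers are least-squares fits. These are continuous functions of the sample second moments, and so converge to $\theta^*$ and $\theta^\circ$. Hence (C) and (S) hold with $M$ a multiple of $1+|u|^4$. Here $\TEE=\frac12\log(\det\widehat\Sigma_0/\det\widehat\Sigma)$, with $\widehat\Sigma_0$ and $\widehat\Sigma$ the residual covariances of the two fits, which is half the Granger statistic.

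TE conditional on a third process $\bZ$ needs no new argument. One replaces $\bX^k_t$ by $(\bX^k_t,\bZ^k_t)$ throughout, and includes $\bZ$ in the joint past.

For finite alphabets of sizes $\alpha$ for $\bX$ and $\beta$ for $\bY$, let $\Theta$ be the set of all transition tables. Then (R) is automatic. The maximisers are the empirical conditional frequencies, so $\TEE$ is the plug-in estimator. These frequencies converge, so (C) holds with constant $M$: take for $K$ the tables that give probability at least $\eta$ to each transition of positive probability, with $\eta$ small. Part (a), whose proof does not use the uniqueness of $\theta^*$, follows. If every value of $U_t$ has positive probability, then (S) holds as well, with $d=(\alpha-1)\alpha^k(\beta^k-1)$. In that case $\Pb_n\to\Pb$ amounts to convergence of the finite-dimensional probabilities.

A variant of the binary example in \cite{BB} shows why the two corrections are needed. Let the $Y_t$ be independent bits, equal to $1$ with probability $\frac12(1+\rho)$, where $|\rho|<1$. Independently for each $t$, let $X_t=Y_{t-1}$ with probability $\frac12(1+\theta)$ and $X_t=1-Y_{t-1}$ otherwise. Take $k=1$, $\Theta=[-0.9,0.9]$ and $\theta^*=0.4$, so that $\Theta_0=\{0\}$. All the stated hypotheses of \cite{BB} hold, and $L$ is smooth and bounded. Put
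\[
	\tau(\theta)=\tfrac12(1+\theta)\log(1+\theta)+\tfrac12(1-\theta)\log(1-\theta).
\]
Let $\hat\theta$ be the average of the independent signs $2\cdot\mathbf 1\{X_t=Y_{t-1}\}-1$, which have mean $\theta^*$. Then $\TEE=\tau(\hat\theta)$ for large $n$. The $X_t$ are independent bits, equal to $1$ with probability $\frac12(1+\rho\theta^*)$, and so
\begin{equation}
	\TEE\to\tau(\theta^*),\qquad\text{whereas}\qquad \TE=\tau(\theta^*)-\tau(\rho\theta^*).
\end{equation}
Consistency therefore fails whenever $\rho\ne0$. This is the usual behaviour of a likelihood ratio under misspecification \cite{Vuong}. More generally, for compact $\Theta$ our proof of (a) shows, without (R), that $\TEE$ converges to \eqref{eq:defect}. If $\Theta_0$ is closed the infimum there is attained, so (R) is \emph{necessary} for (a) as well as sufficient.

Now take $\rho=0$, so that (R) holds. By the delta method, $\sqrt N(\TEE-\TE)$ has a centred normal limit with variance
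\[
	(1-\theta^{*2})\,\tau'(\theta^*)^2\approx0.151 .
\]
If instead $W\sim\chi^2(d;2N\TE)$, then $\sqrt N\,(W/(2N)-\TE)$ has a centred normal limit with variance $2\TE\approx0.165$. The difference in \eqref{eq:main} thus stays away from zero at $c=2N\TE+2\sqrt N$. So at a fixed alternative, \eqref{eq:main} cannot in general be made uniform in $c$. Stroud \cite{Stroud} pointed out the same defect in the theorem of Wald on which \cite{BB} relies.

In summary, TE and its estimator are the gaps of the expected and the sample log-likelihood. The two functions are uniformly close, which gives consistency. Near the null hypothesis, each gap is approximately half a squared distance to $\Theta_0$, measured from two points that differ by an asymptotically Gaussian score. This gives the $\chi^2$ law and its non-centrality together.

Finally, the example shows that confidence intervals taken from the non-central law need not have their nominal asymptotic coverage at a fixed positive TE. In that regime the appropriate tool is a normal limit of the kind established for finite Markov chains in \cite{KS}.

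\end{document}
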